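\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A short proof of linear variance for the longest common subsequence of sequences of long independent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Take two independent binary sequences whose blocks (runs) have independent lengths, uniform on $\{l-1,l,l+1\}$. A theorem of Matzinger and Torres says that, for every sufficiently large fixed $l$, the length of the longest common subsequence of the first $n$ symbols has variance of order $n$. We give a short proof. The lower bound comes from one covariance identity, a deterministic count of aligned blocks and one exponential moment. It needs no optimization problem, no events of high probability and no local limit theorem. For $l\ge 10^5$ and $n$ large, the variance lies between $n/(7000\,l)$ and $9n/l$. The linear order also holds for any fixed positive probabilities of the three lengths, once $l$ exceeds a threshold depending on them.
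\end{abstract}

\section{Introduction}

\subsection{Motivation}

A longest common subsequence (LCS) of two words is a longest word that can be obtained from each of them by deleting symbols. Its length is a standard measure of similarity. To judge whether an observed value is significant, one has to know how much this length fluctuates when the words are independent.

An \emph{alignment} is an order-preserving matching of some symbols of one word with equal symbols of the other. Its \emph{score} is the number of matches. It is \emph{optimal} if the score is maximal, and then the matched symbols spell an LCS. For instance, the words $001111$ and $000011$ have the LCS $0011$. Flipping one bit turns the first word into $000111$, and the LCS grows to $00011$. The proof below rests on the average effect of flips like this one, which make two neighbouring blocks equally long.

\subsection{Notation and history}

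Write $L_n$ for the length of an LCS of two independent random words of length $n$. For i.i.d.\ symbols, Chv\'atal and Sankoff \cite{CS} showed that $\E[L_n]/n$ converges, and Steele \cite{S} showed that $\VAR[L_n]=O(n)$. Waterman \cite{W} conjectured that $\VAR[L_n]=\Theta(n)$, that is, that $\VAR[L_n]/n$ stays between two positive constants for large $n$. Bonetto and Matzinger \cite{BM} confirmed this in a model where one word has an extra letter. Lember and Matzinger \cite{LM} did so for strongly biased bits.

The theorem for the block model is due to Matzinger and Torres \cite{MT}, with some details in the thesis \cite{T}. Their proof has two parts. The first shows that, with very high probability, giving length $l$ to a random block of length $l-1$ and to a random block of length $l+1$ raises the conditional expectation of the score. This is done by optimizing over the joint distribution of aligned block lengths, under an entropy constraint. The second part, in the companion paper \cite{MT2}, turns this bias into a variance bound. Lember, Matzinger and Torres \cite{LMT} shortened the second part, which gives the simplest earlier proof we know. They still take the first part as an input, condition on the numbers of blocks and use local limit estimates.

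We keep three ideas from \cite{MT}: making two block lengths equal should raise the score; an optimal alignment leaves out few blocks; and there are few ways to leave out few blocks. Related arguments appear earlier in the work of Houdr\'e and Matzinger \cite{HM} on an asymmetric score. Our covariance bound is the classical Cram\'er--Rao argument. Equivalently, it bounds the variance by first-order terms of the Hoeffding decomposition. Deslandes and Houdr\'e \cite{DH} have used variance decompositions of this kind to recover and improve estimates for the LCS.

The simplification here comes from modifying two \emph{adjacent} blocks and treating them as one random variable. The modification then changes a single coordinate of a product space and a single bit of the word. As a result, only its expected effect is needed, and the random number of blocks never has to be analysed. The only outside result we use, beyond the Jensen and Cauchy--Schwarz inequalities, is the Efron--Stein inequality for the upper bound.

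\section{Model and main ideas}\label{model}

Fix an integer $l\ge2$. A \emph{block} is a maximal run of equal symbols. Let $X^\infty$ and $Y^\infty$ be infinite binary sequences whose first symbols are fair bits and whose block lengths are uniform on $\{l-1,l,l+1\}$, all these choices being independent. Let $X$ and $Y$ be their prefixes of length $n$, and let $L_n$ be the length of an LCS of $X$ and $Y$. Throughout, ``$n$ large'' means larger than a non-random number that may depend on $l$.

\begin{theorem}\label{main}
For every $l\ge 10^5$ and all large $n$,
\[
\frac{n}{7000\,l}\;\le\;\VAR[L_n]\;\le\;\frac{9n}{l}.
\]
In particular, $\VAR[L_n]=\Theta(n)$ for every such $l$.
\end{theorem}

This is Theorem 2.1 of \cite{MT}, with explicit values for its unspecified threshold $l_0$ and its constants. That paper also reports a numerical check for $l\ge6$. The check is not part of its theorem, and we make no claim for such small $l$.

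The rest of this section defines the modification and reduces Theorem \ref{main} to an estimate of its expected effect. Section \ref{comb} contains two deterministic lemmas on optimal alignments, and Section \ref{prob} derives the estimate from them.

\subsection{Cells and a one-bit modification}

Cut a binary word at every place where a $1$ is followed by a $0$, and call the pieces its \emph{cells}. In this way we write
\[
X^\infty=U_0U_1U_2\cdots,\qquad Y^\infty=V_0V_1V_2\cdots,
\]
where $U_0$ is the initial block of ones of $X^\infty$, taken to be empty if $X^\infty$ begins with $0$, and likewise for $V_0$. All the $U_i$ and $V_j$ are independent. Those of index at least $1$ are uniform on the nine words $0^a1^b$ with $a,b\in\{l-1,l,l+1\}$.

\begin{example}
If $l=3$ and $X^\infty=11\,0001111\,0011\,000\cdots$, then $U_0=1^2$, $U_1=0^31^4$ and $U_2=0^21^2$.
\end{example}

Put $m:=\lceil n/(2l+3)\rceil$ and $N:=\lceil n/(2l-2)\rceil$. For $n$ large,
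\begin{equation}\label{mn}
(2l+2)(m+1)\;\le\; n\;\le\;(2l+3)m .
\end{equation}
So, for every outcome, $U_0\cdots U_m$ is a prefix of $X$, and $X$ is a prefix of $U_0\cdots U_N$. The same holds for $Y$.

The modification replaces the cell $u$ by the cell $\tilde u$, where
\[
u:=0^{l-1}1^{l+1},\qquad \tilde u:=0^{l}1^{l}.
\]
For $1\le i\le m$, let $L_n^{(i)}$ be the value that $L_n$ takes when $U_i$ is replaced by $\tilde u$ in $X^\infty$. Set
\[
\Delta_i:=\ind{U_i=u}\,\bigl(L_n^{(i)}-L_n\bigr),\qquad \Delta:=\sum_{i=1}^m\Delta_i .
\]
Replacing $u$ by $\tilde u$ flips one bit of $X$, so $\Delta_i\ge-1$.

\begin{theorem}\label{reduction}
For every $l\ge2$ and all large $n$,
\[
\frac{9}{2m}\,(\E[\Delta])^2\;\le\;\VAR[L_n]\;\le\;(l+1)^2+16N .
\]
\end{theorem}

\begin{proof}
The variable
\[
W:=\sum_{i=1}^m\bigl(\ind{U_i=\tilde u}-\ind{U_i=u}\bigr)
\]
has mean $0$ and variance $2m/9$. Since $L_n^{(i)}$ is independent of $U_i$ and equals $L_n$ when $U_i=\tilde u$,
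\[
\E\bigl[L_n\ind{U_i=\tilde u}\bigr]=\tfrac19\,\E\bigl[L_n^{(i)}\bigr]=\E\bigl[L_n^{(i)}\ind{U_i=u}\bigr].
\]
Hence $\COV[L_n,W]=\E[\Delta]$, and the Cauchy--Schwarz inequality gives the lower bound.

For the upper bound, recall the Efron--Stein inequality \cite[Theorem 3.1]{BLM}: if $F$ is a square-integrable function of finitely many independent variables, and $F_t$ is its value after the $t$-th variable is replaced by an independent copy, then $\VAR[F]\le\frac12\sum_t\E[(F-F_t)^2]$. We apply it to $L_n$ as a function of $U_0,\dots,U_N,V_0,\dots,V_N$. Inserting or deleting one symbol of $X^\infty$ changes $L_n$ by at most $1$, because the old and new prefixes of length $n$ share a subsequence of length $n-1$. Resampling $U_i$ takes at most $4$ such operations if $i\ge1$, and at most $l+1$ if $i=0$. The same is true of the $V_j$, and the bound follows.
\end{proof}

The next statement, proved in Section \ref{prob}, says that the modification raises the score on average.

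\begin{theorem}\label{bias}
For every $l\ge10^5$ and all large $n$, we have $\E[\Delta]\ge m/120$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Theorems \ref{reduction} and \ref{bias} give
\[
\VAR[L_n]\ge\frac{m}{3200}\ge\frac{n}{3200(2l+3)}\ge\frac{n}{7000\,l}.
\]
They also give $\VAR[L_n]\le(l+1)^2+16+8n/(l-1)$, which is at most $9n/l$ for $n$ large.
\end{proof}

\section{Combinatorics of the aligned cells}\label{comb}

Nothing in this section is random. Let $l\ge2$, let $n$ be large, and fix any outcome and any optimal alignment of $X$ and $Y$. A block is \emph{left out} if none of its symbols is matched. For $1\le i,j\le m$, call $U_i$ and $V_j$ \emph{partners} if at least one match joins them, and every match that involves one of them involves the other. A cell has at most one partner, and partners occur in the same order in $X$ and in $Y$.

\subsection{Number of partners}

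\begin{lemma}\label{partners}
There are at least $\bigl(1-\frac{33}{l-1}\bigr)m$ pairs of partners.
\end{lemma}

\begin{proof}
Both $X$ and $Y$ contain $(0^{l-1}1^{l-1})^m$ as a subsequence. By \eqref{mn}, each of them therefore has at most $n-(2l-2)m\le5m$ unmatched symbols. So at most $h:=5m/(l-1)$ of the cells $U_1,\dots,U_m$ contain a left out block.

Let $Z$ be the LCS spelled by the alignment. For at least $m-2-3h$ indices $i\in\{2,\dots,m-1\}$, no block of $U_{i-1}$, $U_i$ or $U_{i+1}$ is left out. For such an $i$, the matched symbols of $U_i$ form a word $0^a1^b$ with $a,b\ge1$, which in $Z$ is preceded by a $1$ and followed by a $0$. They thus form exactly one cell of $Z$. Mark these cells of $Z$. Using $V_1,\dots,V_m$ in the same way, mark a second family of at least $m-2-3h$ cells of $Z$. Each cell marked twice gives its own pair of partners.

As a subsequence of $U_0\cdots U_N$, the word $Z$ is a concatenation of $N+1$ words of the form $0^a1^b$ with $a,b\ge0$. So it has at most $N+1$ cells, and $N+1\le m+h/2+2$ by \eqref{mn}. The number of cells marked twice is therefore at least
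\[
2(m-2-3h)-\Bigl(m+\frac h2+2\Bigr)=m-\frac{32.5\,m}{l-1}-6 .
\]
This proves the lemma as soon as $m\ge12(l-1)$.
\end{proof}

\subsection{Effect of the modification on partners}

For a cell $w$ and $a,b\in\{l-1,l,l+1\}$, define
\[
g(w,0^a1^b):=\ind{w=u}\,\bigl(\ind{a\ge l}-\ind{b=l+1}\bigr).
\]

\begin{lemma}\label{gain}
If $U_i$ and $V_j$ are partners, then $\Delta_i\ge g(U_i,V_j)$.
\end{lemma}

\begin{proof}
Both sides vanish unless $U_i=u$. Suppose that $U_i=u$ and $V_j=0^a1^b$. At most $(l-1)+b$ matches join these two cells, and every other match lies before both or after both. After the modification, keep the other matches and join $\tilde u$ to $V_j$ by $\min(l,a)+\min(l,b)$ matches. This gives
\[
\Delta_i\ge\bigl(\min(l,a)-(l-1)\bigr)+\bigl(\min(l,b)-b\bigr)=g(u,V_j).\qedhere
\]
\end{proof}

\section{Expected change in the score}\label{prob}

\subsection{Equiprobable block lengths}

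\begin{proof}[Proof of Theorem \ref{bias}]
For fixed $i,j\ge1$, the variable $g(U_i,V_j)$ equals $1$ with probability $\frac19\cdot\frac23\cdot\frac23=\frac4{81}$, equals $-1$ with probability $\frac19\cdot\frac13\cdot\frac13=\frac1{81}$, and is $0$ otherwise. Hence
\begin{equation}\label{moment}
\E\bigl[2^{-g(U_i,V_j)}\bigr]=\frac4{81}\cdot\frac12+\frac1{81}\cdot2+\frac{76}{81}=\frac{80}{81}.
\end{equation}
Which cells are partners depends on $X$ and $Y$, so we sum over all possibilities. Let $\epsilon:=1/3000$, so that $33/(l-1)\le\epsilon$, and let $k:=\lfloor\epsilon m\rfloor$. For subsets $I=\{i_1<\dots<i_{m-k}\}$ and $J=\{j_1<\dots<j_{m-k}\}$ of $\{1,\dots,m\}$, put
\[
G_{I,J}:=\sum_{t=1}^{m-k}g(U_{i_t},V_{j_t}).
\]
By Lemma \ref{partners}, every outcome has at least $m-k$ pairs of partners. Apply Lemma \ref{gain} to $m-k$ of them, and use $\Delta_i\ge-1$ for the other $k$ indices. This shows that $\Delta\ge G_{I,J}-k$ for some $I$ and $J$. So, for every outcome,
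\[
2^{-\Delta}\le2^k\sum_{I,J}2^{-G_{I,J}}.
\]
For fixed $I$ and $J$, the terms of $G_{I,J}$ are independent. Jensen's inequality and \eqref{moment} now give
\begin{equation}\label{key}
2^{-\E[\Delta]}\;\le\;\E\bigl[2^{-\Delta}\bigr]\;\le\;2^k\binom mk^2\Bigl(\frac{80}{81}\Bigr)^{m-k}.
\end{equation}
From $\binom mk\epsilon^k\le(1+\epsilon)^m\le e^{\epsilon m}$ we get $\binom mk\le(e/\epsilon)^{\epsilon m}$. Since $2\cdot\frac{81}{80}\cdot e^2<16$, the right side of \eqref{key} is at most $\bigl(\frac{80}{81}(4/\epsilon)^{2\epsilon}\bigr)^m$. Taking logarithms and using $4/\epsilon<2^{14}$, we conclude that
\[
\frac{\E[\Delta]}{m}\;\ge\;\log_2\frac{81}{80}-2\epsilon\log_2\frac4\epsilon\;>\;0.0179-\frac{28}{3000}\;>\;\frac1{120}.\qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Unequal probabilities}

Lember, Matzinger and Torres \cite[Section 1.3]{LMT} expected that the three lengths need not be equiprobable. For large $l$, the same argument confirms this.

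\begin{corollary}
Fix $p_-,p_0,p_+>0$ with sum $1$. In both sequences, give the block lengths $l-1,l,l+1$ these probabilities. Then there is $l_0=l_0(p_-,p_0,p_+)$ such that $\VAR[L_n]=\Theta(n)$ for every $l\ge l_0$.
\end{corollary}

\begin{proof}
The upper bound in Theorem \ref{reduction} and the lemmas of Section \ref{comb} do not depend on the probabilities. In the definition of $W$, multiply $\ind{U_i=\tilde u}$ by $p_-p_+/p_0^2$. Then, as before, $\E[W]=0$, $\VAR[W]=O(m)$ and $\COV[L_n,W]=\E[\Delta]$. It remains to bound $\E[\Delta]$ below by a positive multiple of $m$.

We have $\E[g(U_1,V_1)]=p_-p_0p_+>0$. Differentiating at $s=1$ shows that $\rho:=\E[s^{-g(U_1,V_1)}]<1$ for some $s>1$. If $0<\epsilon<1$ and $l\ge1+33/\epsilon$, the proof of \eqref{key} with base $s$ gives
\[
s^{-\E[\Delta]}\le s^k\binom mk^2\rho^{m-k}\le\Bigl(\rho\Bigl(\frac{se^2}{\rho\,\epsilon^2}\Bigr)^{\epsilon}\Bigr)^m .
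\]
The base of the last power tends to $\rho$ as $\epsilon\to0$. Fix $\epsilon$ so that it is less than $1$, and take $l_0=1+\lceil33/\epsilon\rceil$.
\end{proof}

\end{document}
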